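# A note on maxima of linear processes with tapered innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum of $n$ values of a linear process with filter $a_j\sim j^{-\beta}$, $\beta>1/2$, and Pareto innovations of index $0<\alpha<2$, tapered at a level $b_n$. Under hard tapering the maximum of the innovations has a Gumbel limit, but the maximum of the process need not have one. If $b_n=n^\gamma$, $0<\gamma<1/\alpha$, the number $1/(\alpha\gamma)$ is not an integer, and the filter satisfies a no-tie condition, then the limit is Fréchet with index $\max(\alpha,1/\beta)$. For filters with regular increments, and $b_n$ growing faster than every power of $\ln n$, we locate the border between the two laws. The limit is Gumbel if $\ln b_n=o((\ln n)^{1/3})$. If $\ln b_n=B(\ln n)^{1/3}$, then Fréchet limits along subsequences exist for $B>B_*$ and do not exist for $B<B_*$, where $(\alpha B_*)^3=2\pi^2/(3\beta)+4\alpha/(1+\beta)$.

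*MSC 2020 subject classifications.* Primary 60G70, secondary 60G10, 60F10.

## 1. Introduction and formulation of the results

Linear processes with tapered innovations were introduced by Paulauskas [14]. They are driven by quantities, such as seismic moments, which follow a power law only up to some high level. Let $\theta$ be a Pareto random variable, $P\{\theta>x\}=x^{-\alpha}$ for $x\ge1$, where $0<\alpha<2$. Let $R$ be an independent standard exponential variable, and put
$$\zeta=\min(\theta,b)+R\,\mathbf 1_{[\theta\ge b]},\qquad \xi=\zeta-E\zeta .$$
Taking $b=b_n\to\infty$ and i.i.d. copies $\xi_i^{(n)}$ of $\xi$, one obtains the processes
$$X_m^{(n)}=\sum_{j=0}^\infty a_j\xi_{m-j}^{(n)},\qquad m\in\mathbb Z .$$
As in [14], we assume throughout that
$$a_j\sim j^{-\beta},\qquad \beta>1/2. \tag{1}$$
The tapering is called hard if $nb_n^{-\alpha}\to\infty$ and soft if $nb_n^{-\alpha}\to0$.

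This terminology goes back to Chakrabarty and Samorodnitsky [6], who showed that sums of independent tapered variables behave as light-tailed in the first case and as heavy-tailed in the second. Partial sums of $X^{(n)}$ were studied in [14] and in later papers which corrected and extended it; see [15], [16] and the references there. Again hard tapering leads to Gaussian limits, and the border lies at $b_n=n^{1/\alpha}$.

A taper is introduced in order to describe the largest observations, so it is natural to ask:

*How hard must the tapering be for $\max_{1\le m\le n}X_m^{(n)}$ to behave as a light-tailed maximum?*

For the innovations themselves any hard tapering is enough, since $nP\{\zeta>b_n+\ln(nb_n^{-\alpha})+x\}=e^{-x}$ for large $n$. Moreover, in the classical results for a fixed innovation law and a suitably summable filter, the process inherits the extreme value type of its innovations. See [7] for regularly varying tails, and [17], [11] for light tails. One may therefore expect the Gumbel law under any hard tapering. We show that this is false, and that the border for maxima lies at $\ln b_n\asymp(\ln n)^{1/3}$.

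We know of no earlier work on maxima of $X^{(n)}$. The closest results concern independent variables. A growth threshold for Gumbel limits in triangular arrays of Poisson-like variables was found in [1]. Large deviations of truncated heavy-tailed sums are produced by several summands of the order of the truncation level, see [4], [5], [10], and we use this idea below.

We need some notation, in which the index $n$ is mostly omitted. Put $p=b_n^{-\alpha}$ and $\ell=\ln(1/p)$. We consider hard tapering with $b_n$ growing faster than every power of $\ln n$:
$$np\to\infty,\qquad \ell/\ln\ln n\to\infty. \tag{2}$$
Let $k\ge1$ and $f$ be the integer and fractional parts of $(\ln n)/\ell$, and let $\lambda=np^{k+1}=p^{1-f}$. Let $c_1\ge c_2\ge\dots$ be the positive coefficients of the filter in decreasing order, and $\Sigma_k=c_1+\dots+c_k$. Put
$$\tau=\max\Big(\alpha,\frac1\beta\Big),\quad \Theta_1=\frac{\pi^2}{6\beta},\quad \Theta_2=\frac{\alpha}{1+\beta},\quad \Theta=\Theta_1+\Theta_2,\quad \kappa=\frac{2\sqrt{\Theta k}}{\ell}.$$
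When $k\to\infty$ we shall also require regular increments of the filter:
$$a_j-a_{j+1}\sim\beta j^{-\beta-1}. \tag{3}$$
Conditions (1) and (3) leave any finite number of coefficients free, so positive, zero and negative memory are all allowed. Finally, let
$$M_n=b_n^{-1}\Big(\max_{1\le m\le n}X_m^{(n)}+D_n\Big),$$
where $D_n=E\zeta\sum_ja_j$ if $\tau<1$, and $D_n=0$ otherwise.

**Theorem 1.** *Suppose that (1) and (2) hold, and*
$$\liminf f>0,\qquad \limsup\,(f+\kappa)<1. \tag{4}$$
*Suppose also that one of the following conditions holds:*

*(i) $k$ does not depend on $n$, and $c_k>c_{k+1}$;*

*(ii) $k\to\infty$, and the filter satisfies (3).*

*Then, for all $x>0$,*
$$P\{M_n\le\Sigma_k+wx\}\to\exp\{-x^{-\tau}\},$$
*where*
$$w=\begin{cases}\big(\lambda/(1-\alpha\beta)\big)^{\beta},&\alpha\beta<1,\\ \big(\lambda\ln(1/\lambda)\big)^{1/\alpha},&\alpha\beta=1,\\ \big(\lambda\sum_{j>k}c_j^\alpha\big)^{1/\alpha},&\alpha\beta>1.\end{cases}$$

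**Remark 2.** For $b_n=n^\gamma$, the choice made in [14], conditions (2) and (4) hold whenever $0<\gamma<1/\alpha$ and $1/(\alpha\gamma)$ is not an integer. Here $k=[1/(\alpha\gamma)]$, so the centering $\Sigma_k$ is a step function of $\gamma$. If $\alpha\beta<1$, the index of the limit law is $1/\beta$ and does not depend on the innovations. This exponent is familiar from power-law shot noise [13].

Now we turn to slower growth of $b_n$.

**Theorem 3.** *Suppose that (1), (2) and (3) hold. In each of the following cases there is a sequence $u_n$ such that $\Phi_n(x)=P\{M_n\le u_n+xc_k/\ell\}$, $x\in\mathbb R$, behaves as stated.*

*(i) If $\kappa\to\infty$, then $\Phi_n(x)\to\exp\{-e^{-x}\}$.*

*(ii) Let $\kappa\to\kappa_*<\infty$ and $f\to f_*$, where either $\kappa_*>1$ or $1-\kappa_*<f_*<1$. If there is a unique positive integer $r$ nearest to $f_*+\kappa_*^2/2$, then*
$$\Phi_n(x)\to\exp\{-e^{-\sigma_rx}\},\qquad \sigma_r=\frac{\kappa_*^2}{2(r-f_*)}.$$

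*(iii) If in the setting of (ii) there are two nearest positive integers $r$ and $r+1$, then every subsequence contains a further one along which, for some $\chi\in[0,1]$,*
$$\Phi_n(x)\to\exp\{-\chi e^{-\sigma_rx}-(1-\chi)e^{-\sigma_{r+1}x}\}.$$

The laws in (iii) are known in hydrology as two-component extreme value distributions [18]. Together the two theorems answer our question.

**Corollary 4.** *Suppose that (1), (2) and (3) hold, and let*
$$B_*=\frac1\alpha\Big(\frac{2\pi^2}{3\beta}+\frac{4\alpha}{1+\beta}\Big)^{1/3}.$$

*(i) If $\ln b_n=o((\ln n)^{1/3})$, then $M_n$, linearly normalized, converges to the Gumbel law.*

*(ii) If $\limsup\,(\ln n)^{-1/3}\ln b_n<B_*$, then no subsequence of $M_n$ converges to a Fréchet law under any linear normalization.*

*(iii) If $\ln b_n=B(\ln n)^{1/3}$ with $B>B_*$, then the Fréchet limit of Theorem 1 holds along every subsequence on which $f$ stays in a compact subset of $(0,1-(B_*/B)^{3/2})$. Such subsequences exist. If $\ln b_n=B(\ln n)^\eta$ with $B>0$ and $1/3<\eta<1$, the same is true with the interval $(0,1)$.*

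**Remark 5.** Let us explain informally where the constant comes from. Under (4) the sample contains many moments at which the $k$ largest coefficients all meet innovations at the tapering level. The Fréchet fluctuation is the largest contribution of one further innovation at these moments.

The level $\Sigma_k$ can also be passed by $k+1$ large innovations which are imperfectly placed, or which lie a little below $b_n$. Imperfect placements are indexed by partitions of integers, and this gives $\Theta_1$. The shortfalls below $b_n$ give $\Theta_2$. The expected number of such configurations is about $\lambda\exp\{2\sqrt{\Theta k}\}=\exp\{(f+\kappa-1)\ell\}$, so they take over when $f+\kappa>1$. Counting placements by particles and holes is a classical device from the theory of the Fermi gas, see [3], [12].

**Remark 6.** The proofs apply unchanged if $R$ is replaced by $0$, so the Fréchet limit also arises from bounded innovations. We do not treat the range $\ln b_n=O(\ln\ln n)$, ties $c_k=c_{k+1}$, or the boundary situations left between Theorems 1 and 3. The last group includes $b_n=n^\gamma$ with integer $1/(\alpha\gamma)$.

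## 2. Proofs

The letters $C,c$ denote positive constants not depending on $n$, and inequalities are asserted for large $n$. By (2), every power of $\ln n$, and hence of $k$ or $\ell$, is $e^{o(\ell)}$.

Write $\zeta_i=by_i+R_i'$, where $y_i=\min(\theta_i,b)/b$ and $0\le R_i'\le R_i$. Let $\nu$ be the measure on $(0,1]$ with density $\alpha y^{-\alpha-1}$ and an additional unit atom at $1$. The law of $y_i$ is the restriction of $p\nu$ to $[1/b,1]$. Fix $\tau'\in(\tau,2)$, with $\tau'<1$ if $\tau<1$. Then, for $v>0$,
$$\Psi(v):=\sum_{j}\nu\{y:|a_j|y>v\}=\sum_{|a_j|>v}(|a_j|/v)^\alpha\le Cv^{-\tau'}. \tag{5}$$
For a threshold $\delta=\delta_n\to0$ put $q=p\delta^{-\tau'}$ and
$$V_m=\sum_ja_jy_{m-j}\mathbf 1_{[a_jy_{m-j}>\delta]}.$$
If $q\to0$, then $b\delta\to\infty$, since $(b\delta)^{-\alpha}\le q$. We first reduce the problem to the tail of $V_0$.

**Proposition 7.** *Let $u=u_n$ and $w=w_n>0$ be sequences, and suppose that $q\to0$ and $\delta\ln n=o(w)$. For a fixed $i\ge0$ let*
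$$\mathcal G_m=\{y_{m-i}>1/2,\ \ y_{m-j}\le1/2\text{ for }0\le j<i\}.$$
*Suppose that, for all $x$ in an open interval,*
$$nP\{V_0>u+wx\}\to\Lambda(x),\qquad P\{\mathcal G_0\mid V_0>u+wx\}\to1, \tag{6}$$
*where $\Lambda$ is positive, finite and continuous. Then $P\{M_n\le u+wx\}\to e^{-\Lambda(x)}$ on this interval.*

*Proof of Proposition 7.* Let $V_m^-$ be defined as $V_m$ with $-a_j$ in place of $a_j$. We first show that
$$\max_{1\le m\le n}\big|b^{-1}(X_m^{(n)}+D_n)-V_m+V_m^-\big|=O_P(\delta\ln n). \tag{7}$$
Put $U_j=a_jy_{m-j}\mathbf 1_{[|a_j|y_{m-j}\le\delta]}$. By (5), $\sum_jEU_j^2\le p\int_0^\delta2v\Psi(v)\,dv\le Cq\delta^2$. Since $|U_j|\le\delta$, it follows that
$$E\exp\Big\{\pm\delta^{-1}\sum_j(U_j-EU_j)\Big\}\le C.$$
Also $E\exp\{t(R'_0-ER'_0)\}\le e^{Ct^2}$ for $|t|\le1/2$, so that
$$E\exp\Big\{\pm c\sum_ja_j(R'_{m-j}-ER'_0)\Big\}\le C.$$
By Markov's inequality and a union bound, the maxima over $m\le n$ of the absolute values of these two centered sums are $O_P(\delta\ln n)$ and $O_P(\ln n)$. The second sum enters (7) divided by $b$, and $1/b=o(\delta)$.

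What remains in (7) is non-random. If $\tau\ge1$, it is bounded by
$$E(V_m+V_m^-)\le p\int_0^\infty\Psi(\max(v,\delta))\,dv\le Cq\delta.$$
If $\tau<1$, the shift $D_n$ removes the centering of the innovations, and the remainder is bounded by
$$\sum_jE|U_j|+C/b\le p\int_0^\delta\Psi(v)\,dv+C/b\le C\delta.$$
This proves (7). Since $\Lambda$ is continuous, it now suffices to consider $\max_m(V_m-V_m^-)$.

The variable $V_m^-$ is independent of $V_m$, and $P\{V_m^-\ne0\}\le Cq$. Hence, by (6), the event $\{V_m-V_m^->u+wx\}$ differs from $A_m=\{V_m>u+wx\}\cap\mathcal G_m$ by an event of probability $o(1/n)$.

The event $A_m$ depends only on $y_{m-W},\dots,y_m$, where $W=O(\delta^{-1/\beta})=O(q/p)$. For such events the Chen–Stein inequality [2, Theorem 1] states that
$$\Big|P\Big(\bigcap_{m=1}^nA_m^c\Big)-e^{-nP(A_0)}\Big|\le n(2W+1)P(A_0)^2+2n\sum_{m=1}^WP(A_0\cap A_m).$$
For $1\le m\le i$ the events $\mathcal G_0$ and $\mathcal G_m$ are disjoint. For $m>i$ the variable $y_{m-i}$ is independent of $A_0$, so $P(A_0\cap A_m)\le2^\alpha pP(A_0)$. The right-hand side is therefore $O(W/n+Wp)=O(q)$. $\square$

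To study $V_0$ we relabel the variables, writing $y_j$ for the one multiplied by $c_j$. We return to the original labels only when checking the second relation in (6). A *configuration* is a finite set $J\subset\{1,2,\dots\}$ with marks $(y_j)_{j\in J}$ such that $c_jy_j>\delta$. Let $\mu_\delta$ be the measure on configurations obtained by summing over $J$ the products $\prod_{j\in J}\nu(dy_j)$. The non-zero terms of $V_0$ form a random configuration. If $q\to0$, its density with respect to $\mu_\delta$ is
$$p^{|J|}\prod_{j\notin J}\big(1-p\nu\{c_jy>\delta\}\big)\in\big[(1-Cq)p^{|J|},\,p^{|J|}\big]. \tag{8}$$

Put $g_j=c_j/c_k$, $x_j=g_j(1-y_j)$ and $J_0=\{1,\dots,k\}$. For a configuration define
$$L=\{j\in J:\ g_j\ge1/2,\ 0<x_j<1/4\},$$
$$\mathcal E_1=\sum_{j\in J\triangle J_0}|g_j-1|+\sum_{j\in J\setminus L}x_j,\qquad \mathcal E_2=\sum_{j\in L}x_j,\qquad \mathcal E=\mathcal E_1+\mathcal E_2.$$
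These quantities are non-negative, and if $|J|=k+r$, then
$$\sum_{j\in J}c_jy_j=\Sigma_k+c_k(r-\mathcal E). \tag{9}$$
If $g_j\ge1/2$, then under $\nu$ the quantity $x_j$ has on $(0,1/4)$ the density
$$\varphi_j(x)=\frac\alpha{g_j}\Big(1-\frac x{g_j}\Big)^{-\alpha-1},\qquad\text{and}\qquad 0\le(\ln\varphi_j)'\le12. \tag{10}$$
Below we always have $\delta\le c_k/4$, so the restriction $c_jy_j>\delta$ is automatic in this range.

**Proposition 8.** *Let $k$ be constant, or let $k\to\infty$ and (3) hold. Let $\delta\to0$, $\delta\le c_k/4$, and let $s=s_n>0$ satisfy $\ln(1/\delta)=o(s)$. Then, for fixed $z_1,z_2>0$,*
$$\ln\int e^{-s(z_1\mathcal E_1+\mathcal E_2)}z_2^{|L|}\,d\mu_\delta\le\Big(\frac{\Theta_1}{z_1}+z_2\Theta_2+o(1)\Big)\frac ks+O(1). \tag{11}$$

*Proof of Proposition 8.* The assumptions and (5) give $k\Psi(\delta)e^{-cs}\to0$ for every $c>0$. Let $\omega_j=e^{-z_1s|g_j-1|}$. Let $I_j$ be the $\nu$-integral over $\{c_jy_j>\delta\}$ of the function equal to $z_2e^{-sx_j}$ when $j\in L$, and to $e^{-z_1sx_j}$ otherwise. The integral in (11) equals
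$$\prod_{j\le k}(I_j+\omega_j)\prod_{j>k}(1+\omega_jI_j).$$
The indices with $g_j<1/2$ contribute at most $e^{-z_1s/2}\Psi(\delta)=o(1)$ to its logarithm. There are $O(k)$ other indices, and for them (10) gives
$$1\le I_j\le1+\frac{z_2\alpha}{g_j(s-12)}+e^{-z_1s/4}\Psi(\delta).$$
For $I\ge1$ we have $I+\omega\le I(1+\omega)$ and $1+\omega I\le(1+\omega)^I$. So the logarithm is at most
$$(1+o(1))\Big(\frac{z_2\alpha}s\sum_{j\le k}\frac1{g_j}+\sum_{g_j\ge1/2}\ln(1+\omega_j)\Big)+o(1).$$
For constant $k$ this is $O(1)$.

Let $k\to\infty$. Since $c_j\sim j^{-\beta}$, we have $\alpha\sum_{j\le k}1/g_j\sim\Theta_2k$. By (3), the sequence $c_j$ is eventually a shift of $a_j$, so $c_j-c_{j+1}\sim\beta j^{-\beta-1}$. Fix a small $\varepsilon>0$ and put $\beta'=\beta(1+2\varepsilon)^{-\beta-1}$. For $|j-k|\le\varepsilon k$ we have $|g_j-1|\ge\beta'|j-k|/k$, and for all other $j$ we have $\omega_j\le e^{-cs}$. Hence
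$$\sum_{g_j\ge1/2}\ln(1+\omega_j)\le O(1)+2\int_0^\infty\ln\big(1+e^{-z_1s\beta'x/k}\big)dx=O(1)+\frac{\pi^2k}{6\beta'z_1s}.$$
Since $\varepsilon$ is arbitrary, (11) follows. $\square$

*Proof of Theorem 1.* Choose $\varepsilon>0$ such that $\varepsilon\le f\le1-\kappa-\varepsilon$. In all three cases $w=p^{(1-f)/\tau+o(1)}$, so $\ln k=o(\ln(1/w))$. Put
$$\Psi_k(v)=\sum_{j>k}\nu\{c_jy>v\}=v^{-\alpha}\sum_{j>k,\ c_j>v}c_j^\alpha.$$
As $v\to0$, the number of $j$ with $c_j>v$ is asymptotic to $v^{-1/\beta}$. Summing $c_j^\alpha\sim j^{-\alpha\beta}$, we get in each of the three cases
$$\lambda\Psi_k(wx)\to x^{-\tau},\qquad x>0. \tag{12}$$

Take $\delta=w/\ln^2n$, and take $\tau'$ so close to $\tau$ that $(1-\varepsilon)\tau'/\tau<1-\varepsilon/2$. Then $q\to0$ and $p\Psi(\delta)\le p^{\varepsilon/2}$. Introduce a second threshold $\Delta=(\ln n)^{-\beta-2}$ and put $d=\Delta/c_k$. We have $w=o(\Delta)$ and $d=O(\ln^{-2}n)$, so $kd\to0$ and $\ell d\to0$. Call a non-zero term of $V_0$ *big* if it exceeds $\Delta$, and *medium* otherwise.

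Fix $x>0$. Let $P_{r,m}$ be the probability that $V_0>\Sigma_k+wx$ and that there are $k+r$ big and $m$ medium terms. By (9), on this event the configuration of big terms satisfies
$$0\le\mathcal E<r+md. \tag{13}$$
Summing over the positions of the medium terms, we obtain
$$P_{r,m}\le p^{k+r}\mu_\Delta\{\mathcal E<r+md\}\,(p\Psi(\delta))^m.$$
We apply Markov's inequality and Proposition 8 to $\mu_\Delta$, with $z_1=z_2=1$ and $s=(\kappa/2+\varepsilon/4)\ell$. Here $s\le3\ell/4$ and $\Theta k/s\le\kappa\ell/2$. Since $np^k=e^{f\ell}$ and $sd\to0$, we get, uniformly in $r$ and $m$,
$$nP_{r,m}\le\exp\{(f+\kappa/2+o(1))\ell-(\ell-s)r\}\,p^{\varepsilon m/3}. \tag{14}$$

The sum of (14) over $r\ge1$, $m\ge0$ is at most
$$C\exp\{(f+\kappa+\varepsilon/4-1+o(1))\ell\}\to0.$$
If $r\le0$, then (13) forces $|r|<md$, so $m\ge1$, there are at most $m$ values of $r$, and $\ell|r|\le m$. Fix an integer $K>6/\varepsilon$. The sum of $nP_{r,m}$ over $r\le0$, $m\ge K$ is then at most
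$$e^{2\ell}\sum_{m\ge K}me^mp^{\varepsilon m/3}\to0.$$

In the remaining cases $r=0$, $1\le m<K$ and $\mathcal E<Kd$. Under either (i) or (ii) we have $1-g_{k+1}\ge c/k>Kd$, so the big terms occupy exactly the set $J_0$. Their marks exceed $1-Kd$, and the $\mu_\Delta$-measure of such configurations is at most $(1-Kd)^{-\alpha k}=1+o(1)$. Moreover, some medium term exceeds $wx/m$. Therefore
$$nP_{0,m}\le(1+o(1))\,\lambda\Psi_k(wx/m)\,p^{\varepsilon(m-1)/2}.$$
By (12), only $m=1$ contributes, and $\limsup nP\{V_0>\Sigma_k+wx\}\le x^{-\tau}$.

For the lower bound, let $A$ be the event that $y_1=\dots=y_k=1$ and that $V_0$ has exactly one other non-zero term, lying in $(wx,\Delta]$. By (8), (5) and (12),
$$nP(A)=(1+O(q))\lambda\big(\Psi_k(wx)-\Psi_k(\Delta)\big)\to x^{-\tau}.$$
Thus the first relation in (6) holds with $u=\Sigma_k$ and $\Lambda(x)=x^{-\tau}$, and $P\{A\mid V_0>\Sigma_k+wx\}\to1$.

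Return to the original labels, and let $i$ be the smallest of the lags at which $c_1,\dots,c_k$ stand. For large $n$ it does not depend on $n$. On $A$ we have $y_{-i}=1$, and $y_{-j}\le\Delta/a_j<1/2$ for those $j<i$ for which $a_j>0$. If $a_j\le0$, then $y_{-j}$ is independent of $V_0$ and exceeds $1/2$ with probability $O(p)$. So the second relation in (6) also holds, and Proposition 7 completes the proof. $\square$

For Theorem 3 the upper bound (11) is not sufficient. From now on we assume (3) and $\liminf\kappa>0$, which implies $k\to\infty$. We take $\delta=(\ln n)^{-\beta-3}$, so that $q\to0$, and define
$$Z_r(h)=\mu_\delta\{|J|=k+r,\ \mathcal E<h\}.$$

**Proposition 9.** *Let $h=h_n\asymp\kappa^2$, and let $r=r_n$ be integers with $0\le r\le C\kappa^2$. Put $s=\sqrt{\Theta k/h}=\kappa\ell/(2\sqrt h)$. Then*
$$\ln Z_r(h)\sim2sh=\kappa\ell\sqrt h,\qquad \frac{Z_r(h-x/s)}{Z_r(h)}\to e^{-x}, \tag{15}$$
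*the second relation holding locally uniformly in $x\in\mathbb R$.*

Since the sequences are arbitrary, (15) holds uniformly when $r/\kappa^2$ is bounded and $h/\kappa^2$ lies in a compact subset of $(0,\infty)$.

*Proof of Proposition 9.* We have $s\asymp\ell$ and $sh\asymp k/\ell\to\infty$. Put $h_i=h\Theta_i/\Theta$, so that $h_1+h_2=h$ and $\Theta_ik/s=sh_i$. Proposition 8 and Markov's inequality give $\ln Z_r(h)\le(2+o(1))sh$. The rest of the proof has three steps.

*Step 1: integration over the marks in $L$.* Let $L$ be a set of $N\asymp sh$ indices with $g_j\ge1/2$, and let $H\asymp h$. Define
$$G(H)=\int_{(0,1/4)^L}\mathbf 1_{[\sum x_j<H]}\prod_{j\in L}\varphi_j(x_j)\,dx_j.$$
Let $\tilde G(H)$ be the same integral over $(0,\infty)^L$, with each $\varphi_j$ continued as a constant beyond $1/4$. Rescaling the variables and using (10), we get
$$\vartheta^Ne^{-12(1-\vartheta)H}\le\tilde G(\vartheta H)/\tilde G(H)\le\vartheta^N,\qquad0<\vartheta\le1. \tag{16}$$
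A shift of one variable by $1/4$ changes the product of densities by a factor of at most $e^3$. Hence
$$0\le\tilde G(H)-G(H)\le Ne^3\tilde G(H-1/4)\le Ne^{3-N/(4H)}\tilde G(H).$$
Since $N/H\asymp\ell$ and $\ln N=o(\ell)$, this shows that $G(H)\sim\tilde G(H)$. Using $\varphi_j\ge\alpha/g_j$, and then (16) with $\vartheta=1-x/(sH)$, we obtain, for fixed $x\ge0$ and uniformly in $L$ and $H$,
$$G(H)\ge(1-o(1))\frac{H^N}{N!}\prod_{j\in L}\frac\alpha{g_j},\qquad \frac{G(H-x/s)}{G(H)}=\exp\Big\{-\frac{xN}{sH}+o(1)\Big\}. \tag{17}$$

*Step 2: the lower bound for $Z_r(h)$.* We use two classical facts. By Hardy and Ramanujan [9], the number of partitions of $m$ is $\exp\{(1+o(1))\pi\sqrt{2m/3}\}$. By Erdős and Lehner [8], the proportion of partitions in which both the number of parts and the largest part are less than $\sqrt m\ln m$ tends to one.

Fix $\varepsilon\in(0,1)$ and let $m=[(1-\varepsilon)h_1k/\beta]$. Then $m\asymp(k/\ell)^2$, so $\sqrt m\ln m=o(k)$. To a partition $m_1\ge m_2\ge\dots$ of the kind just described, continued by zeros, assign the set
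$$J=\{k+r+1-i+m_i:\ 1\le i\le k+r\}.$$
This set is obtained from $\{1,\dots,k+r\}$ by $m$ unit displacements to the right. All of them occur at positions $j=k+o(k)$, where $g_j-g_{j+1}\sim\beta/k$. Hence $g_j\ge1/2$ on $J$, and
$$\sum_{j\in J\triangle J_0}|g_j-1|=r+\sum_{j\in J_0}g_j-\sum_{j\in J}g_j=O(r^2/k)+(1+o(1))\frac{\beta m}k<h_1.$$
Different partitions give different sets, so we have $\exp\{(2\sqrt{1-\varepsilon}+o(1))sh_1\}$ such sets $J$.

For each of them consider the configurations with $|L|=N=[sh_2]$, with $y_j=1$ on $J\setminus L$, and with $\mathcal E_2<h_2$. They satisfy $\mathcal E<h$. On $J$ we have $\alpha/g_j\le2\alpha$, while $\sum_J\alpha/g_j\ge\sum_{J_0}\alpha/g_j\sim\Theta_2k$ and $N=o(k)$. Therefore
$$\sum_{L\subset J,\,|L|=N}\ \prod_{j\in L}\frac\alpha{g_j}\ge\frac1{N!}\Big(\sum_{j\in J}\frac\alpha{g_j}-2\alpha N\Big)^N\ge\frac{((1-o(1))\Theta_2k)^N}{N!}.$$
By (17) and the identity $\Theta_2kh_2=(sh_2)^2$, the measure of these configurations is at least
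$$\frac{((1-o(1))N^2)^N}{(N!)^2}=e^{(2+o(1))sh_2}.$$
Summing over $J$ and letting $\varepsilon\to0$, we get the first relation in (15).

*Step 3: the ratio.* Fix $0<\eta<\Theta_2/(2\Theta)$. Call a configuration *typical* if
$$|\mathcal E_1-h_1|\le\eta h,\qquad \big||L|-sh_2\big|\le\eta sh.$$
Let $\varepsilon>0$ be small. If $\mathcal E<h$ and $\pm(\mathcal E_1-h_1)<-\eta h$, then $(1\pm\varepsilon)\mathcal E_1+\mathcal E_2<h\pm\varepsilon h_1-\varepsilon\eta h$. By (11) with $z_1=1\pm\varepsilon$ and $z_2=1$, the logarithm of the measure of this set is at most
$$s\Big(h\pm\varepsilon h_1-\varepsilon\eta h+\frac{h_1}{1\pm\varepsilon}+h_2+o(h)\Big).$$
For the set where $\mathcal E<h$ and $\pm(|L|-sh_2)>\eta sh$, we use $z_1=1$ and $z_2=e^{\pm\varepsilon}$, and get the bound
$$s\big(h\mp\varepsilon h_2-\varepsilon\eta h+h_1+e^{\pm\varepsilon}h_2+o(h)\big).$$
All four bounds equal $sh(2-\varepsilon\eta+O(\varepsilon^2)+o(1))$. Taking $\varepsilon$ small and comparing with Step 2, we see that atypical configurations contribute $o(Z_r(h))$ to $Z_r(h)$. For $x\ge0$ they contribute no more to $Z_r(h-x/s)$.

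Now fix $J$, $L$ and the marks on $J\setminus L$. These data determine $\mathcal E_1$ and whether the configuration is typical. If it is, the contributions to $Z_r(h)$ and $Z_r(h-x/s)$ are $G(H)$ and $G(H-x/s)$, where $H=h-\mathcal E_1$ and $|L|/(sH)=1+O(\eta)$. Applying (17), integrating over the fixed data and letting $\eta\to0$, we obtain the second relation in (15) for $x\ge0$. The convergence is locally uniform by monotonicity. For $x<0$ we apply this result with $h-x/s$ in place of $h$, which changes $s$ by a factor $1+o(1)$. $\square$

*Proof of Theorem 3.* In all three cases $\liminf\kappa>0$. By (8) and (9), uniformly in $t\ge0$,
$$nP\{V_0>\Sigma_k+c_kt\}=(1+O(q))F(t),$$
where
$$F(t)=\sum_{r>t}F_r(t),\qquad F_r(t)=e^{(f-r)\ell}Z_r(r-t).$$
The function $F$ is non-increasing. Put $Q=\kappa^2\ell=4\Theta k/\ell$, and note that $\ell=O(Q)$ and $\kappa^2=e^{o(Q)}$. Proposition 8 with $s=\ell/2$ gives
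$$F_r(t)\le\exp\{CQ-(r+t)\ell/2\}. \tag{18}$$
So, for a large constant $C_1$, the terms with $r>C_1\kappa^2$ have sum at most $e^{-Q}$.

There are $e^{o(Q)}$ other terms. For them write $\rho=r/\kappa^2$, $T=t/\kappa^2$ and $\rho_0=\lim f/\kappa^2$. By (15), and by the monotonicity of $Z_r$ when $\rho-T$ is small, we have uniformly
$$Q^{-1}\ln F_r(t)\le\sqrt{\rho-T}-(\rho-\rho_0)+o(1), \tag{19}$$
with equality if $\rho-T$ stays away from zero.

The possible limits of $\rho$ lie in the set $\mathcal R=[0,\infty)$ in the case (i), and in $\mathcal R=\{j/\kappa_*^2:j=1,2,\dots\}$ in the cases (ii) and (iii). On $\mathcal R$ we have $\rho\ge\rho_0$, so the main term of (19) has the sign of $\rho-(\rho-\rho_0)^2-T$. Let
$$T_*=\max_{\rho\in\mathcal R}\big(\rho-(\rho-\rho_0)^2\big).$$
The maximizers $\rho_*$ are the points of $\mathcal R$ nearest to $\rho_0+1/2$, and we take $C_1$ larger than them.

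In the case (i), $\rho_0=0$, $\rho_*=1/2$ and $T_*=1/4$. In the other cases the maximizers correspond to the integers named in the theorem, and $T_*>0$ because $1-f_*<\kappa_*$. Also $\rho_*>\rho_0$. Indeed, equality would mean that $f_*=1$ and that $1$ is a nearest integer, whereas $f_*=1$ implies $\kappa_*>1$ and $f_*+\kappa_*^2/2>3/2$. Thus in all cases
$$T_*>0,\qquad \rho_*-T_*=(\rho_*-\rho_0)^2>0.$$

By (19) and compactness, $F((T_*-\varepsilon)\kappa^2)\to\infty$ and $F((T_*+\varepsilon)\kappa^2)\to0$ for every small $\varepsilon>0$. Hence
$$t_n:=\inf\{t\ge0:F(t)\le1\}\sim T_*\kappa^2.$$

Let $t$ be any sequence with $t\sim T_*\kappa^2$. By (19), $F(t)\ge e^{-o(Q)}$, while the terms with $\rho$ at distance at least $\varepsilon$ from the maximizers have sum at most $e^{-cQ}$, with $c$ depending on $\varepsilon$. The same is true at $t+x/\ell$. To the remaining terms we apply the second relation in (15), with $h=r-t$ and
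$$\frac s\ell=\frac1{2\sqrt{\rho-T}}=\frac1{2(\rho_*-\rho_0)}+O(\varepsilon)+o(1).$$
Letting $\varepsilon\to0$, we obtain
$$\frac{F(t+x/\ell)}{F(t)}=\chi_ne^{-\sigma x}+(1-\chi_n)e^{-\sigma'x}+o(1),\qquad x\in\mathbb R. \tag{20}$$
Here $\sigma=\sigma'=1$ in the case (i), and $\sigma=\sigma'=\sigma_r$ in the case (ii), with $r$ as in the theorem. In the case (iii), $\sigma=\sigma_r$, $\sigma'=\sigma_{r+1}$ and $\chi_n=F_r(t)/F(t)\in[0,1]$.

For every $x>0$ we have $F(t_n+x/\ell)\le1<F(t_n-x/\ell)$, so (20) implies $F(t_n)\to1$. Put $u_n=\Sigma_k+c_kt_n$ and $w=c_k/\ell$; then $\delta\ln n=o(w)$. In the case (iii) pass to a subsequence along which $\chi_n$, computed at $t=t_n$, converges. Then (20) gives the first relation in (6), with the function $\Lambda$ required by the theorem.

It remains to check the second relation in (6). Return to the original labels, and let $i$ be the first lag with $a_i>0$. The variables $y_{-j}$, $0\le j<i$, are independent of $V_0$, so only the condition $y_{-i}>1/2$ needs attention. Let $V'$ be $V_0$ without its term of lag $i$. Since $P\{y_{-i}=1\}=p$, for every $v$ we have
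$$P\{V_0>v,\ y_{-i}\le1/2\}\le P\{V'>v-a_i/2\}\le p^{-1}P\{V_0>v+a_i/2\}.$$
We need this to be $o(1/n)$ for $v=u_n+wx$. As $a_i/c_k\to\infty$, it suffices to find a constant $K$ with $F(t_n+K)=o(p)$.

In the cases (ii) and (iii) we have $Q=O(\ell)$, and this follows from (18) for large $K$. In the case (i), relation (20) with $x=1$ holds for every sequence $t\in[t_n,t_n+2]$, hence uniformly on this interval. Applying it $[2\ell]$ times, we get $F(t_n+2)\le e^{-(2-o(1))\ell}=o(p)$. Proposition 7 now proves the theorem. $\square$

*Proof of Corollary 4.* In all cases $k\to\infty$. Since $(\alpha B_*)^3=4\Theta$, we have
$$\kappa^2\sim\frac{4\Theta\ln n}{\ell^3}=\Big(\frac{B_*(\ln n)^{1/3}}{\ln b_n}\Big)^3.$$
Statement (i) is therefore Theorem 3(i).

In (ii), every subsequence contains a further one along which $f$ converges and $\kappa$ tends to a limit in $(1,\infty]$. By Theorem 3, it contains one with a limit law whose support is the whole real line. By the convergence of types theorem, a Fréchet limit is impossible.

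In (iii), $\kappa$ tends to $(B_*/B)^{3/2}<1$ or to $0$, respectively, and Theorem 1(ii) applies along the stated subsequences. Such subsequences exist because $(\ln n)/\ell$ tends to infinity with increments tending to zero, so every point of $[0,1]$ is a limit point of $f$. $\square$
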